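# A Sharp Threshold for Computing Nash Equilibria in Nonconvex General-Sum Games under the $n$-Sided PL Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study smooth games in which each player's loss satisfies the Polyak-Łojasiewicz (PL) inequality with constant $\mu$ in that player's own variable. For two-player zero-sum games, this condition gives linear convergence to a Nash equilibrium (NE). We determine how far from zero-sum this remains true. Let $\beta$ bound the mixed second derivative of the sum of the two losses. If $\beta<\sqrt2\,\mu$, a NE exists, and a first-order algorithm converges to one linearly at a dimension-free cost that is polynomial in the condition number. The interaction between the players may be arbitrarily strong. If $\beta/\mu$ is any constant above $\sqrt2$, every deterministic algorithm needs exponentially many queries even to improve on its initial point, although a NE lies nearby. Strongly convex players remain tractable for all $\beta<2\mu$, so the PL condition cannot replace strong convexity in general-sum games. For $n$ players, we prove linear convergence for $\beta<\mu$, and for $\beta<\sqrt2\,\mu$ when the game is bipartite or best responses are unique.

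## 1 Introduction

Multi-agent learning often involves players who minimize different nonconvex losses. Player $i\in[n]$ chooses $x_i\in\mathbb R^{d_i}$ and pays $f_i(x)$. The goal is a Nash equilibrium, that is, a profile $x^\star$ with
$$f_i(x^\star)\le f_i(y_i,x^\star_{-i})\qquad\text{for all } i\in[n],\ y_i\in\mathbb R^{d_i}.$$

For a single player, the PL inequality $\|\nabla f\|^2\ge2\mu(f-\inf f)$ is a standard substitute for strong convexity [9, 15]. It plays the same role in two-player zero-sum games. Yang, Kiyavash and He [19] proved linear convergence when each player's loss is PL in that player's own variable.

Chao and Etesami [5] formulated this hypothesis for general-sum games as the *$n$-sided PL condition*, and asked whether it admits a linearly convergent algorithm. Their linear rates require further inequalities involving gradients at best responses, either everywhere or at a positive fraction of the iterates.

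Some further restriction is necessary. Imitation games encode fixed-point problems with strongly convex players [1], and these problems need exponentially many queries [7]. Zero-sum games are therefore easy and unrestricted games are hard, which raises the following question.

> *How far from zero-sum can a game be before the $n$-sided PL condition stops guaranteeing efficient linear convergence to a NE?*

We measure the distance from zero-sum by a *defect* $\beta$ (Definition 2.3). For two players with $C^2$ losses, it is $\sup\|\nabla^2_{12}(f_1+f_2)\|$. This is the quantity in Rosen's classical condition [18]: with $\mu$-strongly convex players, $\beta<2\mu$ makes the game strongly monotone. We show that for two PL players the threshold is $\sqrt2\,\mu$.

| Defect | Strongly convex players | PL players |
|---|---|---|
| $\beta<\sqrt2\,\mu$ | linear rate | **a NE exists; linear rate** (Theorem 3.2) |
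| $\sqrt2\,\mu<\beta<2\mu$ | linear rate | **exponentially many queries** (Theorem 3.4) |
| $\beta\ge2\mu$ | a NE may not exist | a NE may not exist |

The tractable range does not shrink as the smoothness constant grows. For every $n\ge3$, we locate the threshold between $\mu$ and $\sqrt2\,\mu$. We also show that equilibria exist for all $\beta<2\mu$ when best-response sets are bounded (Theorem 2.4).

### 1.1 Related Work

**PL conditions in games:** Linear rates for two-sided PL zero-sum games appear in [6, 17, 19], and they build on the regularity of PL value functions [13]. Plain gradient descent-ascent can fail even in this class [11]. Pan and Li [14] prove polynomial lower bounds under a one-sided PL condition. For general-sum games, the methods of [5, 16] decrease versions of the Nikaido-Isoda gap [12] and converge linearly under additional hypotheses on that gap.

The closest algorithm to ours is that of Rankawat et al. [17] for zero-sum games. It chooses between a gradient step on the duality gap and a move to approximate best responses. We use the same two kinds of step. In a zero-sum game the gap is itself PL, so the second kind is optional. Here it supplies progress when the gradient of the gap is small, and we reach the sharp constant by moving only the player with the *smaller* regret.

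**Near-zero-sum and network games:** Luo, Stich and Chatterjee [10] use closeness to zero-sum to accelerate algorithms for monotone games. Kadan and Fu [8] prove linear rates in concave zero-sum network games. Both works assume convexity.

**Query lower bounds:** Bernasconi, Castiglioni, Celli and Hollender [3], building on [2], proved that finding stationary points of nonconvex-nonconcave min-max problems takes exponentially many queries. We use their theorem as a black box. Their hard instances cannot be well-conditioned PL games, since zero-sum PL games are easy. Our contribution is to embed them in globally PL games with nearly the least possible defect. We also borrow the device of hiding a random direction behind a soft projection from Carmon et al. [4].

## 2 Near-Zero-Sum $n$-sided PL Games

**Notations:** Norms are Euclidean, $d=\sum_i d_i$, and $t_+=\max\{t,0\}$. The gradient in block $i$ is $\nabla_i$. A *query* returns the values and full gradients of all the $f_i$ at one profile.

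### 2.1 Definitions and Assumptions

**Assumption 2.1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz on $\mathbb R^d$.

The *regret* of player $i$ is $r_i(x)=f_i(x)-\inf_{y_i}f_i(y_i,x_{-i})$.

**Definition 2.2 ($n$-sided PL condition [5]).** The game is $n$-sided $\mu$-PL if $\|\nabla_if_i(x)\|^2\ge2\mu\, r_i(x)$ for all $i$ and $x$.

All games below satisfy these two conditions. We take $L\ge\mu>0$ and write $\kappa=L/\mu$. Best responses exist (Lemma A.1), but they need not be unique. We do not assume that a NE exists. The equilibria are the zeros of the gap
$$V(x)=\sum_i r_i(x),$$
which is the function $F-G_F$ of [5], where $F=\sum_i f_i$.

**Definition 2.3 (Defect).** Let $\Gamma(x,y)=\sum_i\big[f_i(y_i,x_{-i})+f_i(x_i,y_{-i})\big]$. The game has *defect at most $\beta$* if
$$\|\nabla_x\Gamma(x,y)-\nabla_x\Gamma(x,y')\|\le\beta\|y-y'\|\qquad\text{for all }x,y,y'.$$

For two players, $\Gamma(x,y)=F(x_1,y_2)+F(y_1,x_2)$. The definition then says that $\nabla_1F$ is $\beta$-Lipschitz in $x_2$ and $\nabla_2F$ is $\beta$-Lipschitz in $x_1$. A zero-sum interaction of any size contributes nothing to $\beta$.

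For $C^2$ losses, the symmetric part of the Jacobian of $(\nabla_if_i)_i$ is $\operatorname{diag}(\nabla^2_{ii}f_i)+\frac12\nabla^2_{xy}\Gamma(x,x)$. Hence $\mu$-strongly convex players give a strongly monotone game when $\beta<2\mu$. Existence in this range does not need convexity.

**Theorem 2.4.** *Suppose that $\beta<2\mu$ and that, at some profile, every player's set of best responses is bounded. Then a NE exists.*

The constant is optimal. The game $f_1=\frac12(x_1-x_2-1)^2$, $f_2=\frac12(x_2-x_1-1)^2$ has $\mu=1$, $\beta=2$ and no NE. Proofs are deferred to Appendix B.

## 3 Algorithms and Convergence Analysis

We first explain the threshold using exact best responses. We then give a first-order algorithm and the matching lower bound.

### 3.1 Progress with exact best responses

Define
$$r(y;x)=\sum_i r_i(y_i,x_{-i}),\qquad H(x,y)=r(y;x)+r(x;y).$$
Then $V(x)=r(x;x)$. The function $r(\cdot\,;x)$ is $L$-smooth and $\mu$-PL, and its zeros are the profiles of best responses to $x$.

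**Lemma 3.1.** *In a game of defect at most $\beta$, the following hold.*

*(a) $|V(x)+V(y)-H(x,y)|\le\frac\beta2\|x-y\|^2$ for all $x,y$.*

*(b) If $r(y;x)=0$, then $\sqrt{2\mu\, r(x;y)}\le\|\nabla V(x)\|+\beta\|x-y\|$.*

*(c) If $n=2$ and $y_2$ is a best response to $x_1$, then*
$$\sqrt{2\mu V(x_1,y_2)}\le\|\nabla V(x)\|+\beta\|x_2-y_2\|.$$
*The same holds with the players exchanged.*

Suppose that $n=2$ and descent on $V$ stops at a stationary point $x$. One player, say the second, has regret at most $V(x)/2$. By Lemma A.1, that player has a best response within distance $\sqrt{V(x)/\mu}$. Part (c) gives
$$V(x_1,y_2)\le\frac{\beta^2}{2\mu^2}\,V(x).$$
Thus, when $\beta<\sqrt2\,\mu$, one best response reduces the gap by a constant factor from any stationary point.

### 3.2 Linear convergence without exact best responses

Given a margin $\theta\in(0,1]$, set
$$\delta=\frac\theta8,\qquad L_V=3n\kappa L,\qquad J=\Big\lceil\frac\kappa\delta\ln\frac{16n\kappa^2}{\delta^2}\Big\rceil.$$
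As in [5], we approximate best responses by gradient descent. We use a short step because the sharp constant depends on the length of the descent path.

> **Algorithm 1 (Descend or Respond).** One iteration $x\mapsto x^+$:
>
> 1. For each $i$, run $J$ gradient steps of size $\delta/L$ on $f_i(\cdot,x_{-i})$ from $x_i$. Call the result $y_i$.
> 2. Set $\tilde r_i=f_i(x)-f_i(y_i,x_{-i})$ and $\tilde g=\sum_i[\nabla f_i(x)-\nabla f_i(y_i,x_{-i})]$.
> 3. **Case 1:** If $\|\tilde g\|^2\ge18\delta^2\mu\sum_i\tilde r_i$, set $x^+=x-\tilde g/L_V$.
> 4. **Case 2:** Otherwise, if $n=2$, replace $x_i$ by $y_i$ for one player with the smallest $\tilde r_i$.
> 5. **Case 3:** Otherwise, set $x^+=y$.

> **Theorem 3.2.** *Suppose that $n=2$ and $\beta\le(1-\theta)\sqrt2\,\mu$, or that $n\ge3$ and $\beta\le(1-\theta)\mu$. From every $x^0$, the iterates of Algorithm 1 satisfy*
> $$V(x^{t+1})\le\Big(1-\frac{\theta^2}{96\,n\kappa^2}\Big)V(x^t)$$
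> *and converge linearly to a NE. In particular, a NE exists. Reaching $V\le\varepsilon$ takes*
> $$O\Big(\frac{n^2\kappa^3}{\theta^3}\log\frac{n\kappa}{\theta}\,\log\frac{V(x^0)}{\varepsilon}\Big)$$
> *queries.*

For two players and fixed $\theta$, this is within a factor $O(\log 2\kappa)$ of the bound proved in [19] for zero-sum games. The constant $\sqrt2$ also extends to two classes of $n$-player games. Call a game *bipartite* if the players split into two groups and no loss depends on another member of its owner's group.

**Corollary 3.3.** *Let $\beta\le(1-\theta)\sqrt2\,\mu$, with $n$ arbitrary. Suppose that the game is bipartite, or that all best responses are unique. Then a NE exists, and $\operatorname{poly}(n,\kappa,1/\theta)\log(2V(x^0)/\varepsilon)$ queries suffice to reach $V\le\varepsilon$.*

### 3.3 An exponential lower bound above the threshold

> **Theorem 3.4.** *For every $b>\sqrt2$ there are $\mu\in[\frac12,1]$ and $c>0$ such that the following holds for infinitely many $D$. Consider the $2$-sided $\mu$-PL games with $d\le D$, $L\le D$, defect at most $b\mu$, $V(0)=1$, and a NE of norm at most $3$. Every deterministic algorithm that finds a point with $V<1$ in each of these games makes at least $2^{D^c}$ queries on one of them.*

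This rules out every bound polynomial in $d$, $\kappa$ and $1/\varepsilon$. Adding players with losses $\frac12\|x_i\|^2$ extends the theorem to every fixed $n$. The constant $\sqrt2$ is therefore also sharp for bipartite games.

The construction makes the argument of Section 3.1 tight. Each player controls a slow evader and a fast pursuer, which chases the opponent's evader. A constant-sum term divides one unit of loss according to whose evader is farther from capture, so the gap is almost flat. Once an evader has escaped by one unit, its opponent bears the whole loss, and the PL inequality demands a gradient of norm $\sqrt2$. A tracking term of small value and mixed derivative $\sqrt2$ supplies it.

The constant-sum term has a saddle where both evaders are caught, and this saddle violates the PL inequality. We replace it with a hard min-max instance from [3]. At the approximate stationary points of that instance, we restore the inequality by tilting the losses along a hidden direction. The gap decreases to zero along this direction, but an algorithm must solve the min-max instance to discover it.

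## 4 Applications

**Network games.** Let $f_i=u_i(x_i)+\sum_{j\ne i}f_{ij}(x_i,x_j)$ with $C^2$ terms. Let $\beta_{ij}$ bound the mixed Hessian of $f_{ij}(x_i,x_j)+f_{ji}(x_j,x_i)$, and put $\beta_{ii}=0$. Up to terms depending on only $x$ or only $y$,
$$\Gamma(x,y)=\sum_{i\ne j}[f_{ij}(x_i,y_j)+f_{ji}(y_j,x_i)].$$
So $\beta$ is at most the spectral norm of the matrix $(\beta_{ij})$. An $n$-sided PL network game is solved at a linear rate when this norm is below $\mu$, or below $\sqrt2\,\mu$ on a bipartite graph.

**Unequal players.** Equilibria are preserved when we multiply $f_2$ by $\lambda>0$ and rescale the two blocks. For $C^2$ losses with PL constants $\mu_1,\mu_2$, Theorem 3.2 therefore applies whenever some $\lambda>0$ satisfies
$$\sup\|\nabla^2_{12}(f_1+\lambda f_2)\|^2<2\lambda\mu_1\mu_2.$$
This allows substantial departures from zero-sum. For scale, the Cournot duopoly with linear demand and costs has $\beta=\mu$.

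**Adaptive block coordinate descent.** The third case of the IA-RBCD algorithm of [5] is a random block gradient step on $V$. It is the case for which [5] obtains only a sublinear rate. The next result makes that step contract $V$ linearly in expectation, for any fixed step size at most $1/L_V$.

**Corollary 4.1.** *If $b=\beta/\mu<(\sqrt5-1)/2$, then for any $n$,*
$$\|\nabla V\|^2\ge2\mu\big(\sqrt{1-b}-b\big)^2\,V.$$

## 5 Conclusion

For two players, the $n$-sided PL condition gives efficient linear convergence when the defect is below $\sqrt2\,\mu$, and it gives no polynomial guarantee above that value. Several questions remain. We have not settled the boundary case $\beta=\sqrt2\,\mu$, or the exact constant in $[1,\sqrt2]$ for unrestricted games with $n\ge3$. Our hard games have unbounded best-response sets and a condition number that grows polynomially with the dimension. It would be interesting to know whether either feature is necessary.

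# Appendix

## A Technical Lemmas

The first two lemmas are standard [9, 13, 15]. We include proofs because the constants matter.

**Lemma A.1.** *Let $\phi$ be $L$-smooth, with $\inf\phi=0$ and $\|\nabla\phi\|^2\ge2\mu\phi$. For $0<\delta\le1$, gradient descent with step $\delta/L$ converges to a minimizer $\bar y$, and*
$$\phi(y^j)\le(1-\delta/\kappa)^j\phi(y^0),\qquad\|y^j-\bar y\|\le(1+\delta)\sqrt{2\phi(y^j)/\mu}.$$
*Moreover, $\operatorname{dist}(y,\arg\min\phi)\le\sqrt{2\phi(y)/\mu}$ for all $y$.*

*Proof.* Smoothness gives $\phi(y^j)-\phi(y^{j+1})\ge\frac\delta L(1-\frac\delta2)\|\nabla\phi(y^j)\|^2$, which proves the first bound. Dividing by $2\sqrt{\phi(y^j)}$ and using the PL inequality gives
$$\sqrt{\phi(y^j)}-\sqrt{\phi(y^{j+1})}\ge(1-\delta/2)\sqrt{\mu/2}\,\|y^{j+1}-y^j\|.$$
Sum over $j$ and use $(1-\delta/2)^{-1}\le1+\delta$. Letting $\delta\to0$ gives the last claim. ∎

**Lemma A.2.** *Each $r_i$ is $C^1$, and $V$ is $L_V$-smooth. For any best responses $\bar y_i$ to $x$,*
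$$\nabla V(x)=\sum_i[\nabla f_i(x)-\nabla f_i(\bar y_i,x_{-i})].$$

*Proof.* Let $v(z)=\min_yf_i(y,z)$, and let $\bar y$ attain this minimum. For every $z'$,
$$0\le f_i(\bar y,z')-v(z')\le\frac{\|\nabla_if_i(\bar y,z')\|^2}{2\mu}\le\frac{L^2}{2\mu}\|z-z'\|^2.$$
Hence $\nabla v(z)=\nabla_zf_i(\bar y,z)$. By Lemma A.1, some best response to $z'$ lies within $\kappa\|z-z'\|$ of $\bar y$. So $\nabla v$ is $L(1+\kappa)$-Lipschitz. Summing over $i$ proves the lemma. ∎

Let $\mathcal C=[-\frac12,\frac12]^m$. A point $(p,q)\in\mathcal C^2$ is *$\epsilon$-stationary* for $\varphi$ if, for all $p',q'\in\mathcal C$,
$$\langle\nabla_p\varphi(p,q),p'-p\rangle\ge-\epsilon\quad\text{and}\quad\langle\nabla_q\varphi(p,q),q'-q\rangle\le\epsilon.$$

**Theorem A.3 ([3, Theorem 6.1], with the cube translated).** *There are $c_1,c_2>0$ such that the following holds for infinitely many $m$. Let $\epsilon=m^{-c_1}$, and let $\varphi:\mathcal C^2\to[-1,1]$ range over functions for which $\varphi$ and $\nabla\varphi$ are $1$-Lipschitz. Every deterministic algorithm that finds an $\epsilon$-stationary point makes at least $2^{m^{c_2}}$ queries to $(\varphi,\nabla\varphi)$ in the worst case.*

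The next lemma places such an instance at the tip of a saddle shaped like $\|p\|-\|q\|$.

**Lemma A.4.** *Fix $h\in(0,1)$, and let $\varphi,\epsilon$ be as above. There are a compact convex set $\mathcal K\ni0$, independent of $\varphi$, and functions $S:\mathbb R^{2m}\to\mathbb R$ and $\chi:\mathbb R^{2m}\to[0,1]$ with the following properties. Here $\Delta=\operatorname{dist}(\cdot,\mathcal K)$.*

1. *$-\Delta(q)-h/4\le S(p,q)\le\Delta(p)+h/4$.*
2. *If $p\notin\mathcal K$, then $\nabla_pS=\lambda\nabla\Delta(p)$ for some $\lambda\ge1$. If $q\notin\mathcal K$, then $\nabla_qS=-\lambda\nabla\Delta(q)$ for some $\lambda\ge1$.*
3. *Outside $\mathcal K^2$, $\chi=0$. At every point of $\mathcal K^2$, either $\chi=1$ or $\|\nabla S\|\ge2$.*
4. *Any point with $\chi>0$ is, after a known rescaling, $\epsilon$-stationary for $\varphi$.*
5. *$\nabla S$ and $\nabla\chi$ are bounded by $\Lambda$ and $\Lambda$-Lipschitz, where $\Lambda=\operatorname{poly}(m,1/h)$. Evaluating $S$, $\chi$ and their gradients takes $O(m)$ queries.*

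*Proof.* Put $\xi=\epsilon/(9\sqrt m)$, $\mathcal C'=(1-6\xi)\mathcal C$ and $\Delta_0=\operatorname{dist}(\cdot,\mathcal C')$. The set $\mathcal K_0=\{\Delta_0\le2\xi\}$ lies in the interior of $\mathcal C$.

Let $\zeta(p)\in[0,1]$ be a smooth function of $\Delta_0(p)$ that equals $1$ when $\Delta_0\le\xi$, vanishes when $\Delta_0\ge2\xi$, and has $\|\nabla\zeta\|\le2/\xi$. Let $\sigma(0)=0$, and let $\sigma'$ interpolate linearly between the values $0$ at $0$, $3\xi^{-2}+6$ on $[\xi,2\xi]$, and $1$ on $[3\xi,\infty)$. Then $0\le\sigma(t)\le t+10/\xi$. Define
$$S_0(p,q)=\xi^{-1}\zeta(p)\zeta(q)\varphi(p,q)+\sigma(\Delta_0(p))-\sigma(\Delta_0(q)),$$
where the first term is extended by zero. Each partial gradient of that term has norm at most $3\xi^{-2}$. Therefore
$$\|\nabla S_0\|\ge6\quad\text{if }\Delta_0(p)\in[\xi,2\xi]\text{ or }\Delta_0(q)\in[\xi,2\xi].\tag{1}$$

Suppose that $(p,q)\in\mathcal K_0^2$ and $\|\nabla S_0\|\le5$. By (1), both distances are below $\xi$. Thus $\nabla_p\varphi=\xi\nabla_pS_0-\lambda(p-\bar p)$, where $\lambda\ge0$ and $\bar p$ is the projection of $p$ onto $\mathcal C'$. For $p'\in\mathcal C$, put $p''=(1-6\xi)p'\in\mathcal C'$. The projection inequality gives $\langle\nabla_p\varphi,p''-\bar p\rangle\ge-5\xi\sqrt m$. Since $\|p'-p''\|+\|p-\bar p\|\le4\xi\sqrt m$, we get $\langle\nabla_p\varphi,p'-p\rangle\ge-\epsilon$. The argument for $q$ is symmetric, so $(p,q)$ is $\epsilon$-stationary.

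The gradient of $S_0$ is bounded and Lipschitz, with constants polynomial in $m$. Let $G$ be its forward-difference approximation, with an inverse-polynomial step chosen so that $\|G-\nabla S_0\|\le1$. Fix a smooth function $\psi$ with values in $[0,1]$, equal to $1$ on $[0,9]$ and to $0$ on $[16,\infty)$. Set
$$\chi_0=\zeta(p)\zeta(q)\psi(\|G\|^2).$$
If $\chi_0>0$, the preceding paragraph applies. If $\chi_0<1$ at a point of $\mathcal K_0^2$, then (1) applies or $\|G\|>3$. In both cases $\|\nabla S_0\|\ge2$. Because $G$ is built from $2m+1$ values of $S_0$, the function $\chi_0$ has the regularity and evaluation cost in item 5.

Finally, put $\ell=h\xi/48$ and define $S=\ell S_0(\cdot/\ell)$, $\chi=\chi_0(\cdot/\ell)$ and $\mathcal K=\ell\mathcal K_0$. Items 3–5 follow from the above. Item 1 follows from $S_0\le\operatorname{dist}(p,\mathcal K_0)+12/\xi$ and its symmetric counterpart. Item 2 holds because $\zeta=0$ and $\sigma'(\Delta_0)\ge1$ outside $\mathcal K_0$. ∎

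## B Technical Proofs

### B.1 Proof of Lemma 3.1

The function $H$ is symmetric and differs from $\Gamma$ by a function of $x$ plus a function of $y$. So its gradient $\nabla_xH$ in the first argument is $\beta$-Lipschitz in the second. Also, $H(x,x)=2V(x)$ and $\nabla V(x)=\nabla_xH(x,x)$.

(a) With $x_s=x+s(y-x)$,
$$2\big(V(x)+V(y)-H(x,y)\big)=\int_0^1\langle\nabla_xH(x_s,y)-\nabla_xH(x_s,x),\,y-x\rangle\,ds.$$
The right side has absolute value at most $\beta\|x-y\|^2$.

(b) The nonnegative $C^1$ function $r(y;\cdot)$ vanishes at $x$, so its gradient vanishes there. Hence $\nabla_xr(x;y)=\nabla_xH(x,y)$, which has norm at most $\|\nabla V(x)\|+\beta\|x-y\|$. Apply the PL inequality to $r(\cdot\,;y)$.

(c) Similarly, $r_2$ and $\nabla r_2$ vanish at $(x_1,y_2)$. At that point $V=r_1$ and $\nabla_1V=\nabla_1f_1$. Since $V-F$ is a function of $x_1$ plus a function of $x_2$, the gradient $\nabla_1V$ is $\beta$-Lipschitz in $x_2$. Apply the PL inequality of player 1. ∎

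### B.2 Proof of Theorem 2.4

Suppose that all profiles of best responses to $x^0$ lie within distance $R$ of $x^0$. Let $\Phi_t(x)$ be the position at time $t$ of the negative gradient flow of $r(\cdot\,;x)$ started at $x^0$. This map is continuous in $(t,x)$. By the PL inequality, $\sqrt{2r/\mu}$ decreases along the flow by at least the distance travelled.

Suppose that $x=\Phi_t(x)$, and write $\ell=\|x-x^0\|$. The preceding observation gives $r(x^0;x)\ge V(x)+\frac\mu2\ell^2$. Lemma A.1 gives $r(x;x^0)\ge\frac\mu2(\ell-R)_+^2$. By Lemma 3.1(a),
$$\mu\ell^2+\mu(\ell-R)_+^2\le\beta\ell^2+2V(x^0).$$
Since $\beta<2\mu$, all these fixed points lie in the interior of one ball centered at $x^0$.

The map $\mathrm{id}-\Phi_0$ has degree one on that ball. By homotopy invariance, every $\Phi_t$ has a fixed point $x_t$ there. It satisfies $V(x_t)\le e^{-2\mu t}r(x^0;x_t)$, which tends to zero as $t\to\infty$. Any limit point is a NE. ∎

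### B.3 Proof of Theorem 3.2

Write $V=V(x)$, $N=\sqrt{2\mu V}$ and $\rho=(1-\delta/\kappa)^J\le\delta^2/(16n\kappa^2)$. Let $\bar y_i$ be the limit of the $i$-th inner run if it were continued forever. Lemma A.1 gives
$$(1-\rho)r_i\le\tilde r_i\le r_i,\qquad\|x_i-\bar y_i\|\le(1+\delta)\sqrt{2r_i/\mu},\qquad\|y-\bar y\|\le2\sqrt{2\rho V/\mu}.$$
By Lemma A.2,
$$\|\tilde g-\nabla V(x)\|\le L\sqrt n\,\|y-\bar y\|\le\delta N/2.$$
The gap is nonnegative and $L_V$-smooth, so its square root is $\sqrt{L_V/2}$-Lipschitz. Replacing blocks of $\bar y$ by the corresponding blocks of $y$ therefore changes the square root of the gap by at most $\delta\sqrt V$.

**Case 1.** Here $\|\tilde g\|\ge3\delta\sqrt{1-\rho}\,N\ge2\delta N$, so the gradient error is at most $\|\tilde g\|/4$. Smoothness gives
$$V(x^+)\le V-\frac{\|\tilde g\|^2}{4L_V}\le\Big(1-\frac{2\delta^2}{3n\kappa^2}\Big)V,$$
which is the claimed rate.

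In the other two cases, $\|\nabla V(x)\|\le4\delta N$. It suffices to prove $\sqrt{V(x^+)}\le(1-\delta)\sqrt V$.

**Case 2.** Say $\tilde r_2\le\tilde r_1$. Then $r_2\le V/(2(1-\rho))$. By Lemma 3.1(c),
$$\sqrt{V(x_1,\bar y_2)}\le\Big(4\delta+\frac{(1-\theta)(1+\delta)}{\sqrt{1-\rho}}\Big)\sqrt V\le(1-\theta+6\delta)\sqrt V=(1-2\delta)\sqrt V.$$
Replacing $\bar y_2$ by $y_2$ proves the claim.

**Case 3.** By Lemma 3.1(b),
$$\sqrt{r(x;\bar y)}\le\big(4\delta+(1-\theta)(1+\delta)\big)\sqrt V\le\sqrt V.$$
Thus $H(x,\bar y)\le V$, and Lemma 3.1(a) gives
$$V(\bar y)\le\tfrac\beta2\|x-\bar y\|^2\le(1-\theta)(1+\delta)^2V\le(1-3\delta)^2V.$$
Replacing $\bar y$ by $y$ proves the claim.

In every case $\|x^+-x\|\le2\sqrt{2V/\mu}$. The iterates therefore converge linearly, and their limit has zero gap. Each iteration uses at most $nJ+1$ queries. ∎

### B.4 Proofs of Corollaries 3.3 and 4.1

*Corollary 3.3.* In a bipartite game, merge each group into one player whose loss is the sum of the group's losses. The resulting two-player game is $\mu$-PL and $nL$-smooth, and it has the same $\Gamma$ and $V$. Apply Theorem 3.2.

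Now suppose that best responses are unique. Consider the two-player game with variables $x,y\in\mathbb R^d$ and losses $\sum_if_i(x_i,y_{-i})$ and $\sum_if_i(y_i,x_{-i})$. It is $\mu$-PL and $nL$-smooth. Its losses sum to $\Gamma$, so its defect is at most $\beta$. Its gap is $H$. Theorem 3.2, started at $(x^0,x^0)$, drives $H$ to zero.

It remains to bound $Z=V(x)+V(y)$ by $H$. Apply Lemma A.1 to the distances from $x$ and from $y$ to the unique best response to $x$. This gives
$$\sqrt{\mu/2}\,\|x-y\|\le\sqrt{V(x)}+\sqrt{r(y;x)}.$$
Adding the symmetric inequality yields $\sqrt\mu\,\|x-y\|\le\sqrt Z+\sqrt H$. By Lemma 3.1(a),
$$\sqrt Z\le\sqrt H+2^{-1/4}\big(\sqrt Z+\sqrt H\big).$$
Hence $Z\le144H$, which proves both claims. ∎

*Corollary 4.1.* Choose $y$ with $r(y;x)=0$ and $\|x-y\|^2\le2V(x)/\mu$. Lemma 3.1(a) gives $r(x;y)\ge(1-b)V(x)$. Substitute this into Lemma 3.1(b). ∎

### B.5 Proof of Theorem 3.4

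Fix a sufficiently small $h\le1/100$, depending only on $b$. In this proof, $O(\cdot)$ hides absolute constants. Given $\varphi$, take $S,\chi,\mathcal K,\Lambda$ from Lemma A.4, and set
$$\tau=\min\{h^2,1/(7\Lambda)\},\qquad K=6/h,\qquad k=\lceil16m/(\tau h)^2\rceil.$$

#### Step 1: Scalar functions

For $0<a\le c$, let $\varrho_{a,c}$ be the following $C^1$ ramp. It vanishes on $(-\infty,0]$. Its slope rises linearly to $1$ on $[0,a]$, equals $1$ on $[a,c]$, falls linearly to $0$ on $[c,c+a]$, and then stays zero. Thus
$$\min\{t_+,c\}-a\le\varrho_{a,c}(t)\le\min\{t_+,c\},$$
and $\varrho_{a,c}(t)=c$ for $t\ge c+a$. Define
$$\omega(t)=\varrho_{\tau,7\tau}(t+4\tau),\qquad g(t)=\varrho_{\tau,3/4}(t-4\tau),\qquad z(t)=\varrho_{h,3h}(t-0.8).$$
Note that $\omega'=1$ on $[-3\tau,3\tau]$, that $g=3/4$ on $[0.8,\infty)$, and that $z=3h$ on $[0.9,\infty)$.

For $Q,\nu\in[0,2]$, define
$$e(Q,\nu)=\tfrac12(2-Q)(2-\nu)-1,\qquad E=\tfrac12e_+^2,\qquad\Pi(Q,\nu)=E(0,\nu)-E(Q,\nu).$$
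We use three properties.

**(E1)** We have $1-Q-\nu\le e\le1$. If $e>0$, then $Q,\nu<1$ and $(1-Q/2)^2+(1-\nu/2)^2\ge1+e>1$.

**(E2)** The function $\Pi$ is nondecreasing in $Q$ and nonincreasing in $\nu$, and
$$0\le\Pi\le\min\{Q,\ \tfrac12(1-\nu)_+^2,\ \tfrac12(Q+e_+)^2\}.$$

**(E3)** If $e\le h/2$, then $2Q^2+2\min\{\nu,3/4\}^2\ge1+(1-\nu)_+^2-O(h)$.

Property (E1) follows from the definition and the AM-GM inequality. Property (E2) follows from $\Pi=\int_0^Qe(v,\nu)_+(1-\nu/2)\,dv$ and the fact that $e$ is $1$-Lipschitz in $Q$.

For $\nu\ge3/4$, (E3) follows from $9/8\ge17/16$. For $\nu<3/4$, put $\lambda=1/(2-\nu)$. Then $e\le h/2$ implies $Q\ge1-\lambda\nu-h$, and
$$(1-\lambda\nu)^2+\nu^2=1-\nu+(1-\lambda+\lambda^2)\nu^2\ge\tfrac12\big(1+(1-\nu)^2\big).$$

#### Step 2: The game

Let $\pi:\mathbb R^k\to\mathbb R^k$ be a smooth radial $1$-Lipschitz map with $O(1)$-Lipschitz derivative. Choose it to be the identity for $\|w\|\le1/h+1$ and to have norm at most $1/h+2$ everywhere. Fix a unit vector $u\in\mathbb R^k$.

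Player $i$ controls $x_i=(X_i,a_i,w_i)\in\mathbb R^m\times\mathbb R^m\times\mathbb R^k$. Write $j$ for the other player, and define
$$p_i=Ka_i-X_j,\qquad t_i=\langle u,\pi(w_i)\rangle,$$
$$s=S(p_1,p_2)+\chi(p_1,p_2)\big(\omega(t_2)-\omega(t_1)\big),\qquad s_1=s,\quad s_2=-s,$$
$$\nu_i=\varrho_{\tau,3/2}(t_i-\tau)+\sqrt2\,\omega(t_i)g(t_j),\qquad Q_i=\varrho_{h,3/2}\big(2h-s_i-z(t_j)\big).$$
Here $Q_i,\nu_i\in[0,2]$ and $\nu_i\le(t_i)_++8\tau$. The losses are
$$f_i=R_i+\frac{\Delta(p_i)^2}{\sqrt2K}+W(t_i)+P(w_i),$$
where
$$R_i=E(Q_i,\nu_i)+\Pi(Q_j,\nu_j)\in[0,1],\qquad W(t)=\frac{(-t-\tau)_+^2}{\tau},\qquad P(w)=\frac{(\|w\|-1/h)_+^2}{\tau^2}.$$

The losses are nonnegative. For fixed $h$, they are $\operatorname{poly}(m)$-smooth, uniformly in $\varphi$ and $u$. Indeed, $R_i$ and $W(t_i)$ are compositions of maps whose derivatives are polynomially bounded and Lipschitz on the relevant ranges. The other two terms are multiples of squared distances to convex sets.

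#### Step 3: The defect

Let $U(\nu)=\frac12(1-\nu)_+^2$. The terms involving $s$ cancel in the sum of the losses:
$$F=U(\nu_1)+U(\nu_2)+\frac{\Delta(p_1)^2+\Delta(p_2)^2}{\sqrt2K}+\sum_i\big(W(t_i)+P(w_i)\big).\tag{2}$$
The gradient of $\Delta^2/2$ is $1$-Lipschitz. Hence $\nabla_{a_1}F$ depends on $x_2$ only through $X_2$, with Lipschitz constant $\sqrt2$. Likewise, $\nabla_{X_1}F$ depends on $x_2$ only through $a_2$, with the same constant.

The block $\nabla_{w_1}F$ depends on $x_2$ only through $w_2$. The mixed derivative of $U(\nu_1)+U(\nu_2)$ in $(t_1,t_2)$ is, almost everywhere,
$$\sum_i\Big[U''(\nu_i)\,\partial_{t_1}\nu_i\,\partial_{t_2}\nu_i+\sqrt2\,U'(\nu_i)\,\omega'(t_i)g'(t_j)\Big].$$
The first terms are $O(\tau)$, because $\partial_{t_j}\nu_i=O(\tau)$. A second term is nonzero only if $t_i<4\tau<t_j$, so at most one of the two is present. Each $t_i$ is $1$-Lipschitz in $w_i$, so this block has Lipschitz constant $\sqrt2+O(\tau)$.

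The three blocks depend on disjoint parts of $x_2$, and the same reasoning applies to $\nabla_2F$. Thus
$$\beta\le\sqrt2+O(\tau).\tag{3}$$

#### Step 4: The PL inequality

We prove that
$$\|\nabla_1f_1\|^2\ge(2-O(h))f_1\quad\text{everywhere}.\tag{4}$$
The same proof applies to player 2, because items 1–3 of Lemma A.4 are preserved when we exchange $p,q$ and negate $S$.

For now, treat $t_1$ as an independent variable. Regard $R=R_1$ as a function of $(s,t_1,t_2)$. Write $e_i=e(Q_i,\nu_i)_+$, $\Pi=\Pi(Q_2,\nu_2)$ and $\Delta=\Delta(p_1)$. Let $Q_i'$ be the slope of the ramp defining $Q_i$ at its current argument, and let $B=\partial_{t_1}\nu_1\ge0$. Then
$$\partial_sR=e_1(1-\nu_1/2)Q_1'+e_2(1-\nu_2/2)Q_2',\qquad-\partial_{t_1}R\ge e_1(1-Q_1/2)B.$$
The inequality uses (E2): as $t_1$ increases, $Q_2$ cannot increase and $\nu_2$ cannot decrease.

The derivatives of $f_1$ are
$$\nabla_{a_1}f_1=K\,\partial_sR\,\nabla_{p_1}s+\sqrt2\,\Delta\nabla\Delta,\qquad\nabla_{X_1}f_1=-\partial_sR\,\nabla_{p_2}s,$$
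$$\partial_{t_1}f_1=\partial_{t_1}R-\partial_sR\,\chi\,\omega'(t_1)+W'(t_1).$$
By items 2 and 3 of Lemma A.4, the two terms of $\nabla_{a_1}f_1$ have nonnegative inner product. All three terms of $\partial_{t_1}f_1$ are nonpositive. Define $M\ge0$ by
$$M^2=K^2\|\nabla_{p_1}s\|^2+\|\nabla_{p_2}s\|^2+\chi^2\omega'(t_1)^2.$$
It follows that
$$\mathcal G:=\|\nabla_{a_1}f_1\|^2+\|\nabla_{X_1}f_1\|^2+(\partial_{t_1}f_1)^2\ge\Sigma_1+\Sigma_2+W'(t_1)^2,$$
where
$$\Sigma_1=e_1^2\big[(1-\nu_1/2)^2(MQ_1')^2+(1-Q_1/2)^2B^2\big],$$
$$\Sigma_2=\big(Me_2(1-\nu_2/2)Q_2'\big)^2+2\Delta^2.$$

We have $|s-S|\le7\tau\le h/4$, and the gradients of $s$ and $S$ in $(p_1,p_2)$ differ by at most $7\tau\Lambda\le1$. Lemma A.4 therefore gives two facts.

**(M1)** If $|s|>h/2$ or $|t_1|\le3\tau$, then $M\ge1$. Indeed, $M\ge1$ outside $\mathcal K^2$ by item 2, and wherever $\chi<1$ in $\mathcal K^2$ by item 3. Where $\chi=1$, we have $|s|\le h/2$ and $M\ge\omega'(t_1)$.

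**(M2)** If $s>h$, then $\Delta\ge s-h/2>0$ by item 1. Hence $M\ge K$ by item 2.

**Claim 1.** *If $t_1\ge2\tau$, or if $t_1\ge-3\tau$ and $s\le h$, then $\Sigma_1\ge(1-O(h))e_1^2$.*

We may assume $e_1>0$, so that $Q_1,\nu_1<1$. We use two dichotomies:

- If $s\le-2h$, then $Q_1'=1$ and $M\ge1$. Otherwise $Q_1\le4h$.
- If $t_1\ge2\tau$, then $B\ge1$. Otherwise $\nu_1=O(\tau)$.

If both $s\le-2h$ and $t_1\ge2\tau$ hold, the bracket in $\Sigma_1$ is at least $1$ by (E1). If exactly one holds, one term of the bracket is at least $1-O(h)$.

The remaining range is $-2h<s\le h$ and $-3\tau\le t_1<2\tau$. There $Q_1,\nu_1=O(h)$ and $M\ge1$. If $t_2\le0.8$, then $z(t_2)=0$ and $Q_1'=1$. If $t_2>0.8$, then $B\ge3\sqrt2/4>1$. Either way, Claim 1 follows.

**Claim 2.** *If $t_1\ge-3\tau$, then $\Sigma_1+\Sigma_2\ge(2-O(h))R$.*

Recall that $2R=e_1^2+2\Pi$. If $s>-2h$ and $t_1<0.9$, then (E1) gives
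$$e_1\ge0.1-4h-8\tau\ge0.05.\tag{5}$$
In that range, an additive error $O(h)$ is also $O(h)R$.

*Case (i): $s\le h$.* If $Q_2=0$, then $\Pi=0$ and Claim 1 suffices. Otherwise $s>-2h$ and $t_1<0.9$. Then $\Pi\le Q_2\le3h$, so Claim 1 and (5) suffice.

*Case (ii): $s>h$ and $e_2>h/2$.* By (E1), $Q_2,\nu_2<1$. By (M2), $\Sigma_2\ge2(Q_2')^2$. The ramp satisfies $(Q_2')^2\ge Q_2$ whenever $Q_2<1$, so $\Sigma_2\ge2\Pi$. If $t_1\ge2\tau$, add Claim 1. If $t_1<2\tau$, then $z(t_1)=0$ and $Q_2'=1$, so $\Sigma_2\ge2\ge2R$.

*Case (iii): $s>h$, $e_2\le h/2$ and $t_1\ge2\tau$.* Claim 1 applies, and (E2) gives $\Pi\le\frac12(Q_2+h/2)^2$. If $t_1\ge0.9$, then $Q_2\le s-h\le\Delta-h/2$, so $2\Pi\le\Sigma_2$. If $t_1<0.9$, then $Q_2\le\Delta+5h/2$, so $2\Pi\le\Sigma_2+O(h)$. The error is absorbed by (5).

*Case (iv): $s>h$, $e_2\le h/2$ and $t_1<2\tau$.* Now $Q_1\le h$, $e_1=1-O(h)$ and $\Delta\ge Q_2-5h/2$. Also,
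$$B\ge\sqrt2\,g(t_2)\ge\sqrt2\min\{\nu_2,3/4\}-O(\tau).$$
By (E3) and (E2),
$$\Sigma_1+\Sigma_2\ge2\min\{\nu_2,3/4\}^2+2Q_2^2-O(h)\ge1+(1-\nu_2)_+^2-O(h)\ge2R-O(h).$$
Again (5) absorbs the error. This is the case that requires the constant $\sqrt2$. Claim 2 is proved.

We now include the remaining terms of $f_1$. We have $h\Sigma_2\ge2\Delta^2/(\sqrt2K)$ and $(W')^2=4W/\tau$. For $t_1\ge-3\tau$, Claim 2 therefore gives
$$\mathcal G\ge(2-O(h))\big(f_1-P(w_1)\big).\tag{6}$$
For $t_1<-3\tau$, we have $(W')^2\ge16$, so $(W')^2\ge2R+2W$. Thus (6) holds there too.

It remains to pass from $t_1$ to $w_1$. Note that $\|\nabla P\|^2=4P/\tau^2$.

Suppose first that $\|w_1\|\le1/h+1$. Then $\nabla_{w_1}f_1=(\partial_{t_1}f_1)u+\nabla P$. The scalar $\partial_{t_1}f_1$ is nonpositive and vanishes for $t_1\ge2$. The vector $\nabla P$ points along $w_1$ and vanishes for $\|w_1\|\le1/h$. When both terms are nonzero, the cosine of their angle is therefore at least $-2h$. Hence
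$$\|\nabla_{w_1}f_1\|^2\ge(1-2h)\big((\partial_{t_1}f_1)^2+\|\nabla P\|^2\big).$$
Together with (6), this proves (4) in this region.

Suppose now that $\|w_1\|>1/h+1$. Then $P\ge\tau^{-2}$ and $\|\nabla P\|\ge2\tau^{-2}$. Since $|t_1|\le2/h$ and $\tau\le h^2$, we have $R+W\le5\tau^{-2}$ and $|\partial_{t_1}f_1|\le O(1)+4/(h\tau)\le\tau^{-2}$. Consequently
$$\|\nabla_{w_1}f_1\|^2\ge\tfrac14\|\nabla P\|^2\ge12P\ge2(R+W+P).$$
Adding $\|\nabla_{a_1}f_1\|^2\ge2\Delta^2$ completes the proof of (4).

#### Step 5: The game lies in the required class

A nonnegative smooth function has points of arbitrarily small gradient. So (4) implies $\inf_{x_i}f_i=0$ for every strategy of the opponent. Thus $V=F$, and the game is $\mu$-PL with $\mu=1-O(h)$. By (3), $\beta\le b\mu$ once $h$ is small enough. Both $d$ and $L$ are at most $D=m^{C}$, where $C$ depends only on $b$.

At $X_i=a_i=0$ and $w_i=2u$, both losses vanish. This profile is a NE of norm $2\sqrt2<3$. By (2), $V(0)=1$, and
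$$V(x)\ge1\quad\text{whenever }|t_1|,|t_2|\le\tau.\tag{7}$$

#### Step 6: The reduction

Define the *blind oracle* by putting $u=0$ in the formulas of Step 2. Each of its answers costs $O(m)$ queries to $\varphi$.

At a point with $\chi=0$ and $|t_1|,|t_2|\le\tau$, the blind oracle agrees with the true one. Indeed, $\nabla\chi=0$ there because $\chi\ge0$. Moreover, $\nu_i$, $z(t_i)$ and $W(t_i)$ vanish together with their derivatives.

Suppose that an algorithm always finds a point with $V<1$ within $T\le2^m$ queries. Count its output as one more query. Run it against the blind oracle for at most $T+1$ points. We claim that one of these points has $\chi>0$.

Suppose not. The run does not depend on $u$, and it involves at most $2(T+1)$ vectors $\pi(w_i)$, each of norm at most $2/h$. For a uniformly random unit vector $u$, concentration on the sphere gives
$$\Pr\big[\text{some }|\langle u,\pi(w_i)\rangle|>\tau\big]\le4(T+1)e^{-k\tau^2h^2/8}\le4(2^m+1)e^{-2m}<1$$
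for $m\ge2$. Choose $u$ outside this event. On the game defined by $(\varphi,u)$, the algorithm receives exactly the blind answers. Its output then has $V\ge1$ by (7), a contradiction.

By item 4 of Lemma A.4, the simulation therefore finds an $\epsilon$-stationary point of every admissible $\varphi$ with $O(m(T+1))$ queries. Theorem A.3 gives $T+1\ge2^{m^{c_2}}/O(m)$. Since $D=m^C$, both this bound and the alternative $T>2^m$ imply $T\ge2^{D^c}$, for a suitable $c>0$ and infinitely many $D$. ∎
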